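# The Price of Not Knowing the Group Size in GRPO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of the policy gradient in group relative policy optimization (GRPO) depends on a group size whose best value is unknown and changes during training. Gong et al. (2026) estimate it from pilot studies with a pessimistic ratio estimator. We determine how far this approach can be improved when every completion is paid for. Consider $T$ iterations of $N$ completions, let $n=NT$, and let $\Delta$ bound the total variation of $1/(G_t^*-1)$, where $G_t^*$ is the optimal group size at iteration $t$. For $T$ up to order $N^2$, the minimax normalised excess mean squared error over the group size oracle has exact order
$$n^{-1/3}+\min\{(\Delta/n)^{1/4},\,N^{-1/3}\}.$$
The lower bound uses binary rewards. It holds for every adaptive sampling rule and every gradient estimator based on scores and rewards, biased or not. The upper bound is attained by an unbiased estimator that has no pilot and does not know $\Delta$. Pilot studies of the proposed form are polynomially worse, whatever their sizes, schedule and selection rule.

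## 1 Introduction

Generating completions is a major cost of training reasoning models. GRPO (Shao et al., 2024) arranges them in groups, one per prompt, and compares each reward with the others in its group. Large groups give an accurate baseline, while small groups cover more prompts.

Zhou et al. (2026) quantified this trade-off by writing the gradient estimator as a U-statistic. Bansal et al. (2026) use a related decomposition to study critical batch sizes. Gong et al. (2026) turned the trade-off into a selection procedure: at scheduled iterations they run a pilot study, estimate a ratio of two variance components, and choose the group size pessimistically. They bound the resulting excess mean squared error (MSE) over an oracle that knows the best group size.

Their analysis holds the policy fixed and does not charge for the pilot. It therefore leaves several ways to improve. One could select the group size better, learn from the training completions, stop each group according to its own rewards, or use a different gradient estimator. Rollout allocation methods already explore some of these freedoms (Kim et al., 2026; Zhang et al., 2026). We ask how closely all of them together can approach the oracle.

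Table 1 gives the answer. The upper and lower bounds agree up to constants, without logarithmic factors and in every parameter dimension.

| | Constant optimal group size | Drift at most $\Delta$ |
|---|---|---|
| Every pilot scheme (Theorem 1) | $\gtrsim n^{-1/4}$ | $\gtrsim n^{-1/4}+\min\{(\Delta/n)^{1/5},N^{-1/4}\}$ |
| Every algorithm (Theorem 2) | $\gtrsim n^{-1/3}$ | $\gtrsim n^{-1/3}+\min\{(\Delta/n)^{1/4},N^{-1/3}\}$ |
| Pilot-free estimator (Theorem 3) | $\lesssim n^{-1/3}$ | $\lesssim n^{-1/3}+\min\{(\Delta/n)^{1/4},N^{-1/3}\}$ |

*Table 1. Worst-case normalised excess MSE when $T$ is at most a small multiple of $N^2$. The terms are defined in Sections 2.2 and 3.1.*

The closest earlier result that we know concerns stratified sampling. Carpentier and Munos (2012) showed that learning the optimal allocation has a worst-case cost of $n^{-4/3}$ in variance, up to a factor $\sqrt{\log n}$. This is $n^{-1/3}$ in our normalisation. Their lower bound concerns the allocation for a fixed estimator, with stationary strata whose variances can be estimated directly. Here the decisive variance component is latent and may drift, and the estimator is arbitrary. We therefore need an information bound that recovers the oracle's leading constant exactly and then resolves a term of smaller order.

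## 2 Background and Problem Setup

### 2.1 The GRPO Scaling Law

Let $X$ be a prompt and $Y\sim\pi_\theta(\cdot\mid X)$ a completion, with reward $Z$ and policy score $S=\nabla_\theta\log\pi_\theta(Y\mid X)$. An *instance* is a joint law $P$ of $(X,S,Z)$ with $\mathbb E(S\mid X)=0$. Write $\mathbf g(X)=\mathbb E(SZ\mid X)$. The policy gradient is $\mathbf g=\mathbb E\,\mathbf g(X)$.

From $G\ge2$ conditionally independent completions of one prompt, the leave-one-out estimator (Ahmadian et al., 2024) is
$$\widehat{\mathbf g}_G(X)=\frac1{G(G-1)}\sum_{j\ne l}S_j(Z_j-Z_l).$$
Its accuracy is governed by
$$\begin{aligned}
c_1&=\mathbb E\|\mathbf g(X)-\mathbf g\|^2,\\
c_2&=\mathbb E\|S\{Z-\mathbb E(Z\mid X)\}-\mathbf g(X)\|^2,\\
c_3&=\mathbb E\{\mathbb E(\|S\|^2\mid X)\operatorname{Var}(Z\mid X)\}+\mathbb E\|\mathbf g(X)\|^2 .
\end{aligned}$$

**Lemma 1** (Zhou et al., 2026; Gong et al., 2026, Lemma 1). *For a freshly drawn prompt, $\widehat{\mathbf g}_G(X)$ has mean $\mathbf g$ and MSE $L(G)/G$, where*
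$$L(G)=c_1G+c_2+\frac{c_3}{G-1}.$$

A batch of $N$ completions in groups of size $G$ thus has MSE $L(G)/N$. Define
$$L^*=\inf_{G\in\{2,3,\dots\}}L(G),\qquad \rho=\sqrt{c_1/c_3}.$$
The real minimiser of $L$ is $G^*=1+1/\rho$. By the Cauchy–Schwarz inequality, the first term of $c_3$ is at least the second, so $c_3\ge2c_1$. Hence $\rho<1$ and $L(3)\le L(2)$, and groups of size two are never needed.

We keep the boundedness conditions of Gong et al. and their lower bounds on $c_2$ and $c_3$. We impose none of their other conditions, and the dimension is unrestricted.

**Assumption 1** (Boundedness). $\|S\|\le1$ and $|Z|\le1$. In particular, $c_3\le2$.

**Assumption 2** (Non-degeneracy). $c_2,c_3\ge\gamma$ for a fixed $\gamma\in(0,1/4]$.

All instances below satisfy both assumptions.

### 2.2 From Group Size Selection to a Minimax Problem

Training has $T$ iterations and a total budget of $n=NT$ completions. The instance $P_t$ at iteration $t$ may depend on everything that happened earlier, as it does when the policy is updated. A subscript $t$ marks quantities computed under $P_t$. The *drift* of the sequence is
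$$\sum_{t=2}^T|\rho_t-\rho_{t-1}|.$$
It measures only the movement of the optimal group size. The instances may otherwise change freely.

In each iteration an *algorithm* draws $N$ completions, one at a time. Each is drawn either for a fresh prompt or for a prompt already used in that iteration. The algorithm observes the score and the reward; like the estimators of Gong et al., it does not read the prompt itself. It then outputs an estimate $\widehat{\mathbf g}_t$. Its choices and outputs may be arbitrary randomised functions of all observations so far.

The normalised excess MSE is
$$\mathcal R=\frac1T\sum_{t=1}^T\mathbb E\big\{N\|\widehat{\mathbf g}_t-\mathbf g_t\|^2-L_t^*\big\}.\tag{1}$$
This is the risk of Gong et al., with integer group sizes, averaged over training. Our results are expressed through
$$\psi(\Delta)=n^{-1/3}+\min\{(\Delta/n)^{1/4},\,N^{-1/3}\}.$$

## 3 Pilot Schemes and General Algorithms: Their Limits

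### 3.1 The Limit of Pilot Schemes

A *pilot scheme* fixes in advance a pilot group size $g$ and pilot batch sizes $b_1,\dots,b_T\ge0$, with total cost $n_0=g\sum_tb_t<n$. At iteration $t$ it draws $g$ completions for each of $b_t$ fresh prompts. It selects an integer $G_t\ge2$ as any randomised function of all pilot data so far. It then computes the leave-one-out gradient from $N'=N-n_0/T$ new completions, so that it uses $n$ completions overall.

This includes Algorithm 1 of Gong et al. with each of their selection rules. As they do, we ignore divisibility and take the conditional MSE to be $L_t(G_t)/N'$.

**Theorem 1** (Excess MSE of pilot schemes). *There is $c>0$, depending only on $\gamma$, with the following property. For every pilot scheme and every $\Delta\ge0$, some deterministic sequence of instances with binary rewards and drift at most $\Delta$ satisfies*
$$\mathcal R\ge c\big[n^{-1/4}+\min\{(\Delta/n)^{1/5},N^{-1/4}\}\big].$$

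The proof shows that, given a pilot of $b$ prompts, every selection rule has worst-case excess at least of order $\max\{1/b,1/(g\sqrt b)\}^{1/2}$. This is the order that Gong et al. (2026, Theorem 4) obtain at small $c_1$ for their pessimistic rule with an enlarged floor. Replacing pessimism by another rule therefore cannot improve that worst-case order. With one pilot, this quantity is at least $n_0^{-1/3}$, and adding the cost $n_0/n$ gives $n^{-1/4}$.

### 3.2 The Limit of All Algorithms

Theorem 1 relies on the MSE formula of Lemma 1. No such formula holds for a general algorithm, which may even beat the oracle on some instances. The next theorem shows that it must then lose on others.

**Theorem 2** (Lower bound for all algorithms). *There are absolute constants $c,c_0>0$ with the following property. Let $T\le c_0N^2$. For every algorithm and every $\Delta\ge0$, some deterministic sequence of instances with $S,Z\in\{-1,1\}$ and drift at most $\Delta$ satisfies*
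$$\mathcal R\ge c\,\psi(\Delta).$$

Coding the rewards as $0$ and $1$ only divides $c_1,c_2,c_3$ and the bound by four. Restricting the oracle to $G\le N$ raises $L^*$ by at most $2/(N-1)$, so the theorem also holds for that oracle after reducing $c$ and $c_0$.

We outline the mechanism for $\Delta=0$. Let $\Xi$ be the sum of the squared group sizes in an iteration. This one quantity controls three effects.

1. **Large groups are costly when $c_1\asymp\rho^2$.** They lose Fisher information about the gradient. To stay within $O(\rho)$ of the oracle, an algorithm must usually keep $\Xi\lesssim N/\rho$.
2. **Small groups say little about $c_1$.** The information for distinguishing $c_1\asymp\rho^2$ from $c_1=0$ is $O(\rho^4\Xi)$ per iteration, hence $O(\rho^3n)$ overall. If $\rho$ is a small multiple of $n^{-1/3}$, the algorithm usually keeps $\Xi\lesssim N/\rho$ when $c_1=0$ too.
3. **Small groups are costly when $c_1=0$.** They cannot resolve prompt-specific baselines of size $\sqrt\rho$. These baselines then add variance of order $\rho$, which the oracle avoids.

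## 4 The Pilot-Free Estimator

To attain the lower bound, we let the training completions choose the group size. Each group size is fixed before its prompts are drawn. The errors then form a martingale, and reusing the data causes no bias.

Each iteration is divided into *rounds*. A round draws two fresh prompts with $G\ge3$ completions each, giving $(S_j,Z_j)$ and $(S_j',Z_j')$. With $\boldsymbol\delta_j=S_jZ_j-S_j'Z_j'$, define
$$\widehat c_1=\frac{\sum_{j\ne l}\langle\boldsymbol\delta_j,\boldsymbol\delta_l\rangle}{2G(G-1)},\qquad
\widehat c_3=\tfrac12\|S_3\|^2(Z_1-Z_2)^2+\langle S_1Z_1,S_2Z_2\rangle .$$
These are unbiased for $c_1$ and $c_3$. For real $v\ge2$, representing the group size $v+1$, the slope of the loss, multiplied by $G$, is estimated by
$$d(v)=G\Big\{\widehat c_1-\frac{\widehat c_3}{\lfloor v\rfloor(\lfloor v\rfloor+1)}\Big\}.\tag{2}$$

Let $K=\lceil\log_2T\rceil$ and $M_k=\lceil8(2^kN)^{1/3}\rceil$ for $k=0,\dots,K$. Candidate $k$ keeps a number $z_k\in[2,M_k]$ and restarts every $2^k$ iterations. Its cap $M_k$ plays the part of a pessimistic floor on $c_1$.

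**Algorithm 1** (step size $\varepsilon$). Start with weights $w_k\propto2^k$ that sum to one. For $t=1,\dots,T$:

1. Set $z_k=M_k$ for every $k$ such that $2^k$ divides $t-1$.
2. While the remaining budget $N_{\rm rem}$ of the iteration is at least 6, perform a round:
   - Put $\bar z=\sum_kw_kz_k$, $\;v_k=z_k+\bar z/M_k$, $\;y=\sum_kw_kv_k$ and $a=\lfloor y\rfloor$.
   - If $N_{\rm rem}\ge2(a+2)$, choose $G=a+1$ or $G=a+2$ with probabilities proportional to $(a+1-y)/(a+1)$ and $(y-a)/(a+2)$. Otherwise set $G=\lfloor N_{\rm rem}/2\rfloor$ and call the round *short*.
   - Draw the two groups and compute (2).
   - Replace each $z_k$ by $z_k\exp\{-\varepsilon d(v_k)/M_k\}$, clipped to $[2,M_k]$.
   - Multiply each $w_k$ by $\exp\{-\varepsilon v_kd(y)/M_K^2\}$ and renormalise.
3. Spend each remaining completion on its own fresh prompt, with $\widehat{\mathbf g}_1(X)=SZ$.
4. Output $\widehat{\mathbf g}_t=N^{-1}\sum G\,\widehat{\mathbf g}_G(X)$, where the sum runs over the groups of the iteration.

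The components have precedents. Borsos et al. (2018) and Dai et al. (2023) minimise sampling variance by online convex optimisation. The multiplicative update is that of Kivinen and Warmuth (1997). Restarts under a variation budget come from Besbes et al. (2015), and weighting a geometric family of candidates from Zhang et al. (2018).

The difficulty here is that the range of group sizes grows with $n$, and that the noise seen by every candidate depends on the group size actually used. The proof bounds this noise by the excess loss itself. The shift $\bar z/M_k$ makes this possible when a candidate's proposal is far below the size in use.

**Theorem 3** (Excess MSE of the pilot-free estimator). *There are $\varepsilon,C>0$, depending only on $\gamma$, with the following property. For all $N,T\ge1$ and every possibly data-dependent sequence of instances with expected drift at most $\Delta$, each output $\widehat{\mathbf g}_t$ of Algorithm 1 is unbiased for $\mathbf g_t$ given the past, and*
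$$\mathcal R\le C\{\psi(\Delta)+1/N\}.$$

If $T\le c_0N^2$, then $1/N\lesssim n^{-1/3}$. Theorems 2 and 3 therefore show that the minimax excess MSE has order $\psi(\Delta)$, and that one algorithm attains it for all $\Delta$. There are three regimes.

1. Under **slow drift**, $\Delta\le n^{-1/3}$, the rate is $n^{-1/3}$, as if the optimal group size were constant.
2. Under **moderate drift**, $n^{-1/3}\le\Delta\le TN^{-1/3}$, the rate is $(\Delta/n)^{1/4}$.
3. Under **fast drift**, $\Delta\ge TN^{-1/3}$, the rate is $N^{-1/3}$, and earlier iterations do not help.

In each regime the lower bound for pilot schemes is polynomially larger.

## 5 Discussion

The worst-case price of not knowing the group size is $\psi(\Delta)$. Within the model of Section 2.2, neither sequential stopping within groups, nor a different baseline, nor bias can lower its order. Several questions remain.

1. Our bounds are worst-case. They are compatible with the faster rates of Gong et al. in their regular regime, and we have not determined optimal instance-dependent rates.
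2. Theorem 2 does not cover critics that predict rewards from the text of the prompt. Its hard sequences also change the gradient at every iteration. If the gradient moves slowly, averaging past gradients gives a separate kind of gain.
3. Algorithm 1 generates completions in sequential rounds, and its constants are not optimised. We report no experiments. It would be useful to know how few rounds suffice.
4. Like the theory of Gong et al., ours concerns gradient MSE and not the reward of the final policy.

## Appendix A. Proofs of the main theorems

The positive constants $c$ and $C$ may change between occurrences. They depend at most on $\gamma$, and in Section A.3 they are absolute.

### A.1 Two auxiliary lemmas

For $v\ge2$, let $\phi(v)$ be the linear interpolation of $1/v$ between consecutive integers. It is convex and satisfies $1/v\le\phi(v)\le2/v$. Its right derivative is $-1/\{\lfloor v\rfloor(\lfloor v\rfloor+1)\}\ge-2/v^2$. Define
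$$\ell(v)=c_1v+c_3\phi(v),\qquad \ell^*=\inf_{v\ge2}\ell(v),\qquad r(v)=\ell(v)-\ell^*.$$
Since $L(3)\le L(2)$, we have $L^*=c_1+c_2+\ell^*$, and $L(G)-L^*=r(G-1)$ for $G\ge3$. Also $\ell^*=c_3\Phi(\rho)$, where
$$\Phi(\rho)=\inf_{x\in\{2,3,\dots\}}(\rho^2x+1/x).$$

**Lemma A.1** (Properties of the loss).

*(a) For $0\le\rho\le\bar\rho<1$, we have $\Phi(\rho)\le3\rho$ and $\Phi(\bar\rho)-\Phi(\rho)\le9(\bar\rho-\rho)$. In particular, $\ell^*\le6\rho$ and $L^*\le c_2+8\rho$.*

*(b) For all $v\ge2$, $\ell(v)\le2r(v)+76/v$.*

*(c) For all $v\ge2$, either $v^{-2}\le Cc_1$ or $v^{-1}\le Cr(v)$.*

*Proof.* The first bound follows by taking $x=\lceil1/\rho\rceil\le2/\rho$, or $x\to\infty$ if $\rho=0$. If $\bar\rho\ge2\rho$, then $\Phi(\bar\rho)\le3\bar\rho\le6(\bar\rho-\rho)$. Otherwise $\Phi(\bar\rho)\le(\bar\rho/\rho)^2\Phi(\rho)$ gives
$$\Phi(\bar\rho)-\Phi(\rho)\le3(\bar\rho^2-\rho^2)/\rho\le9(\bar\rho-\rho).$$

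If $\rho v\notin[1/6,6]$, then $\ell(v)\ge c_3\max(\rho^2v,1/v)\ge6c_3\rho\ge2\ell^*$, so $\ell(v)\le2r(v)$. Otherwise $\ell(v)\le c_3(\rho^2v+2/v)\le76/v$. This proves (b).

If $\rho v\ge1/6$, then $v^{-2}\le36c_1/\gamma$. Otherwise $v^{-1}\le\ell(v)/\gamma\le2r(v)/\gamma$. This proves (c). ∎

The second lemma is the blocking argument of Besbes et al. (2015), in the form we need.

**Lemma A.2** (From blocks to sequences). *Let $0<\alpha<1$, and let $e_t$ be a real number determined by $P_1,\dots,P_t$. Suppose that for every block of $H$ consecutive iterations, and every choice of the earlier instances, there are instances on the block such that*

- *their $\rho_t$ have a common value, at most $(HN)^{-\alpha}$;*
- *the average of $e_t$ over the block is at least $c(HN)^{-\alpha}$.*

*Then for each $\Delta\ge0$ there is a sequence with drift at most $\Delta$ and*
$$\frac1T\sum_te_t\ge\frac c8\big[n^{-\alpha}+\min\{(\Delta/n)^{\alpha/(1+\alpha)},N^{-\alpha}\}\big].$$

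*Proof.* Let $H=\min\{T,\lceil(n/\Delta)^{1/(1+\alpha)}/N\rceil\}$, with $H=T$ if $\Delta=0$. Split the iterations into $\lfloor T/H\rfloor$ blocks with lengths between $H$ and $2H$, and choose their instances in order.

The drift is zero if $H=T$. Otherwise it is at most $(T/H)(HN)^{-\alpha}=n(HN)^{-1-\alpha}\le\Delta$. The average of $e_t$ is at least $c(2HN)^{-\alpha}$. The claim follows from $HN\le n$ and $HN\le2\max\{(n/\Delta)^{1/(1+\alpha)},N\}$. ∎

### A.2 Proof of Theorem 1

Since $N/N'\ge1+n_0/n$ and $L_t\ge\gamma$,
$$\mathcal R\ge\frac1T\sum_te_t,\qquad e_t=\mathbb E\{L_t(G_t)-L_t^*\}+\frac{\gamma gb_t}N.$$
Both parts of $e_t$ are nonnegative. We verify the hypothesis of Lemma A.2 with $\alpha=1/4$. Fix a block of $H$ iterations containing $b$ pilot prompts in total, and put $m=HN$.

**(i) Three instances.** Let $S$ be a uniform sign, and let $Z\in\{-1,1\}$ satisfy $\mathbb E(Z\mid X,S)=S\mu(X)$. For $0<s\le1/2$, consider three laws for $\mu(X)$:

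- *null:* $\mu=0$;
- *rare:* $\mu$ is a uniform sign with probability $s^2$, and zero otherwise;
- *diffuse:* $\mu$ is uniform on $\{-s,s\}$.

The null has $(c_1,c_2,c_3)=(0,1,1)$. Both alternatives have $(c_1,c_2,c_3)=(s^2,1-s^2,1+s^2)$, and so $\rho\le s$.

**(ii) Indistinguishability.** Compare the laws of the block's pilot data. The rare alternative is within total variation distance $bs^2$ of the null. For the diffuse alternative,
$$1+\chi^2=\Big\{\frac{(1+s^2)^g+(1-s^2)^g}2\Big\}^b\le\cosh^b(gs^2)\le e^{bg^2s^4/2}.$$
Total variation is at most $\sqrt{\chi^2}/2$. Hence, if $\min(bs^2,bg^2s^4)\le1/4$, one of the alternatives is within distance $1/4$ of the null. Earlier pilot data are independent of the block and have the same law in all cases.

If $G_t-1\le7/s$, then $L(G_t)-L^*=1/(G_t-1)\ge s/7$ under the null. If $G_t-1>7/s$, then $L(G_t)-L^*\ge s^2(G_t-1)-6s\ge s$ under either alternative. The expected excesses under the null and the close alternative therefore sum to at least $3s/28$ at each iteration. One of these two instances has block average at least $3s/56$.

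**(iii) The cost of the pilot.** Take $s=m^{-1/4}/2$. If $bg\le s^{-3}/4$, then $(bs^2)(bg^2s^4)\le1/16$ and step (ii) applies. Otherwise the block average of $e_t$ is at least $\gamma bg/m\ge2\gamma m^{-1/4}$ under the null. Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 2

We construct the instances in Section A.3.1, bound the Fisher information of one iteration in Section A.3.2, and combine the iterations in Section A.3.3.

#### A.3.1 The hard instances

Fix $h\in(0,1/10]$. All constants below are uniform in $h$. For $\vartheta\in[-1,1]$ and $\sigma\in[0,1/10]$, define $P_{\vartheta,\sigma}$ as follows. A prompt is $X=(\beta,\zeta)$, where $\beta$ is a uniform sign and $\zeta$ is an independent standard normal variable. Put $\eta=\vartheta+\sigma\zeta$. Given $X$, the score $S$ is a uniform sign and
$$\Pr(Z=z\mid X,S)=\frac{\exp\{z(h\beta+S\eta)\}}{2\cosh(h\beta+S\eta)},\qquad z=\pm1.\tag{A.1}$$
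Here $S$ is the score at $\theta=0$ of a policy that picks a sign $S$ with probability proportional to $e^{\theta S}$.

Define
$$\mu(\eta)=\frac{\tanh(\eta+h)+\tanh(\eta-h)}2,\qquad \nu(\eta)=\frac{\tanh(\eta+h)-\tanh(\eta-h)}2,$$
and $\kappa=\mu'=1-\mu^2-\nu^2$. These functions and all their derivatives are bounded. Since $\mathbb E(Z\mid X,S)=\beta\nu(\eta)+S\mu(\eta)$,
$$\mathbf g(X)=\mu(\eta),\qquad c_1=\operatorname{Var}\mu(\eta),\qquad c_2=\mathbb E\kappa(\eta),\qquad c_3=c_2+2\mathbb E\mu(\eta)^2.$$
As $|\kappa'|\le1$, we have $c_3\ge c_2\ge\operatorname{sech}^2(1.1)-\sigma>1/4$. Both assumptions therefore hold.

We use two curves of instances, each indexed by $\vartheta\in[-1,1]$.

*The null curve* has $\sigma=0$. Along it $c_1=0$, and $L^*=c_2=\mathbf g'(\vartheta)$.

*The alternative curve* keeps $\sqrt{c_1/c_3}$ equal to a given small $\rho>0$. To construct it, note that
$$\frac{c_1}{\sigma^2}=\operatorname{Var}\Big\{\zeta\int_0^1\kappa(\vartheta+s\sigma\zeta)\,ds\Big\}$$
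is smooth in $(\vartheta,\sigma,h)$ and equals $\kappa(\vartheta)^2>0$ at $\sigma=0$. Thus $\sqrt{c_1/c_3}=\sigma f(\vartheta,\sigma,h)$, with $f$ smooth and positive near $[-1,1]\times\{0\}\times[0,1/10]$.

By the implicit function theorem and compactness, there is an absolute $\rho_0\in(0,1)$ such that, for $\rho\le\rho_0$, the equation $\sigma f=\rho$ has a smooth solution $\sigma(\vartheta)\le1/10$. It satisfies
$$c\rho\le\sigma(\vartheta)\le C\rho,\qquad|\sigma'(\vartheta)|=\frac{\sigma|\partial_\vartheta f|}{f+\sigma\partial_\sigma f}\le C\rho.$$
Along this curve,
$$\mathbf g'(\vartheta)=c_2+\sigma'\,\mathbb E\{\zeta\kappa(\eta)\}=c_2+O(\rho^2),\qquad L^*\le c_2+8\rho.\tag{A.2}$$

#### A.3.2 Fisher information of one iteration

Condition on the earlier iterations and on the algorithm's random seed, so that its sampling rule is deterministic. Draw $N$ prompts $(\beta_i,\zeta_i)$ in advance. Let $\tau_i\ge0$ be the number of completions that prompt $i$ receives, let $D$ denote the observed data, and put $\Xi=\sum_i\tau_i^2$. With sums over $j\le\tau_i$, define
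$$\Lambda_i=\sum_jS_{ij}\{Z_{ij}-\tanh(h\beta_i+S_{ij}\eta_i)\},\qquad A_i=\sum_j\operatorname{sech}^2(h\beta_i+S_{ij}\eta_i),\qquad\Sigma_i=\sum_jS_{ij}.$$

As the completions are drawn, each of
$$\Lambda_i,\qquad \Sigma_i,\qquad \Lambda_i^2-A_i,\qquad A_i-\tau_i\kappa(\eta_i)$$
is a martingale in the filtration that contains the latent prompts. Martingales belonging to different prompts never move together, so they are orthogonal.

We use Burkholder's (1973) inequality: the fourth moment of a martingale started at zero is at most an absolute constant times the second moment of its sum of squared increments. If such a martingale $W$ moves only when prompt $i$ is sampled, and then by at most $a$, this gives
$$\mathbb EW^4\le Ca^4\,\mathbb E\tau_i^2.\tag{A.3}$$

Let $p_i$ be the product of the probabilities (A.1) over the completions of prompt $i$. Up to a factor free of $(\vartheta,\sigma)$, the probability of $D$ is the product over $i$ of the prior averages of $p_i$. In particular, the prompts are independent given $D$.

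We have $\partial_\eta p_i=\Lambda_ip_i$ and $\partial_\eta^2p_i=(\Lambda_i^2-A_i)p_i$. Using Gaussian integration by parts for $\sigma$, the derivatives of the log-likelihood in $\vartheta$ and $\sigma$ are
$$\sum_i\mathbb E(\Lambda_i\mid D)\qquad\text{and}\qquad\sigma\sum_i\mathbb E(\Lambda_i^2-A_i\mid D).$$
Call their second moments $I_\vartheta$ and $I_\sigma$. The law of total variance gives the missing-information identity (Louis, 1982)
$$I_\vartheta=\mathbb E\sum_i\tau_i\kappa(\eta_i)-\sum_i\mathbb E\operatorname{Var}(\Lambda_i\mid D)\le N.\tag{A.4}$$

**Lemma A.3** (Information bounds). *The following hold for every sampling rule.*

*(a) $I_\sigma\le C\sigma^2\,\mathbb E\Xi$. This also holds for rules that stop before using $N$ completions.*

*(b) On the null curve, for every $q>0$,*
$$I_\vartheta\le Nc_2-\frac{h^2}{18}\big[N\{1-3\Pr(\Xi>q)\}-Ch^2q\big].$$

*(c) If $\rho\le\rho_0$ and $\rho^3N\le1$, the Fisher information $I$ along the alternative curve satisfies*
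$$I\le Nc_2+C\rho N-c\rho^2\,\mathbb E\min(\Xi,\rho^{-4}).$$

*Proof.* **(a) Information about $\sigma$.** By Jensen's inequality, orthogonality, (A.3) and $A_i\le\tau_i$,
$$I_\sigma\le\sigma^2\sum_i\mathbb E(\Lambda_i^2-A_i)^2\le C\sigma^2\,\mathbb E\Xi.$$

**(b) Information lost to the baselines.** When $\sigma=0$, the first term of (A.4) is $Nc_2$, and
$$\Lambda_i=\sum_jS_{ij}Z_{ij}-\tau_i\mu(\vartheta)-\beta_i\nu(\vartheta)\Sigma_i.$$
Put $\widehat\beta_i=\mathbb E(\beta_i\mid D)$ and $E=\{\Xi\le q\}$. Since $\nu(\vartheta)\ge h\operatorname{sech}^2(1.1)\ge h/3$,
$$\sum_i\mathbb E\operatorname{Var}(\Lambda_i\mid D)=\nu(\vartheta)^2\,\mathbb E\sum_i\Sigma_i^2(1-\widehat\beta_i^2)\ge\frac{h^2}9\,\mathbb E\Big\{\mathbf 1_E\sum_i\Sigma_i^2(1-\widehat\beta_i^2)\Big\}.\tag{A.5}$$

Let $Q_s$ be the value of $\sum_i\Sigma_i^2$ after $s$ completions. Then $Q_s-s$ is a martingale whose $s$th increment has second moment at most $4\mathbb EQ_{s-1}=4(s-1)$. Hence $\mathbb EQ_N=N$ and $\mathbb EQ_N^2\le3N^2$. By the Cauchy–Schwarz inequality,
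$$\mathbb E(\mathbf 1_EQ_N)\ge N-N\sqrt{3\Pr(E^c)}\ge\frac N2\{1-3\Pr(E^c)\}.$$

The running posterior mean $\widehat\beta_i$ is a martingale in the observed filtration and starts at zero. It equals the hyperbolic tangent of half the log-likelihood ratio of $\beta_i=1$ against $\beta_i=-1$. It therefore moves only when prompt $i$ is sampled, and then by at most $2h$.

Halt the sampling just before any draw that would take $\Xi$ above $q$. On $E$ the halted run coincides with the original one. Applying Cauchy–Schwarz and (A.3) to the halted run gives
$$\mathbb E\Big(\mathbf 1_E\sum_i\Sigma_i^2\widehat\beta_i^2\Big)\le Ch^2q.$$
Substituting both bounds in (A.5) proves (b).

**(c) Information lost to between-prompt variation.** The logarithmic derivative in $\zeta_i$ of the posterior density is $B_i=\sigma\Lambda_i-\zeta_i$. Also $\partial_{\zeta_i}\Lambda_i=-\sigma A_i$. Put $a_i=\mathbb E(A_i\mid D)\le\tau_i$. Integration by parts under the posterior gives
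$$\mathbb E(B_i\mid D)=0,\qquad\mathbb E(B_i\Lambda_i\mid D)=\sigma a_i,\qquad\mathbb E(B_i^2\mid D)=1+\sigma^2a_i.\tag{A.6}$$
By Cauchy–Schwarz,
$$\operatorname{Var}(\Lambda_i\mid D)\ge\frac{\sigma^2a_i^2}{1+\sigma^2\tau_i}.$$

If $|\sigma\zeta_i|\le1$, then $A_i\ge\tau_i\operatorname{sech}^2(3)$. Hence
$$a_i^2\ge\operatorname{sech}^4(3)\,\tau_i^2\{1-2\Pr(|\sigma\zeta_i|>1\mid D)\}.$$
Define $F=\sum_i\tau_i^2/(1+\rho^2\tau_i)$. Since $\sigma\asymp\rho$ and $N\le\rho^{-3}$,
$$\sum_i\mathbb E\operatorname{Var}(\Lambda_i\mid D)\ge c\rho^2\,\mathbb EF-C\rho^2N^3e^{-1/(2\sigma^2)}\ge c\rho^2\,\mathbb EF-C\rho.\tag{A.7}$$

The first term of (A.4) can exceed $Nc_2$, because the rule may favour informative prompts. By Taylor's theorem,
$$\kappa(\eta_i)-c_2=\sigma\kappa'(\vartheta)\zeta_i+O\{\sigma^2(1+\zeta_i^2)\}.$$
Since $\tau_i$ is a function of $D$, the first identity in (A.6) gives $\mathbb E\tau_i\zeta_i=\sigma\,\mathbb E\tau_i\Lambda_i$. We have $\sum_i\mathbb E\Lambda_i^2\le N$ and $\sum_i\mathbb E(1+\zeta_i^2)^2=6N$. Cauchy–Schwarz then yields
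$$\mathbb E\sum_i\tau_i\kappa(\eta_i)\le Nc_2+C\rho^2\sqrt{N\,\mathbb E\Xi}.\tag{A.8}$$

Along the curve, $\sqrt I\le\sqrt{I_\vartheta}+|\sigma'|\sqrt{I_\sigma}$. By part (a), $I_\vartheta\le N$ and $\rho^4\Xi\le\rho^4N^2\le\rho N$,
$$I\le I_\vartheta+C\rho^2\sqrt{N\,\mathbb E\Xi}+C\rho N.$$
Together with (A.4), (A.7) and (A.8), this gives
$$I\le Nc_2+C\rho N+C\rho^2\sqrt{N\,\mathbb E\Xi}-c\rho^2\,\mathbb EF.$$

Now $\Xi\le(1+\rho^2N)F\le2F/\rho$. The third term is therefore at most $C\sqrt{\rho N\cdot\rho^2\,\mathbb EF}$, which is at most $\frac c2\rho^2\,\mathbb EF+C\rho N$. Finally, $F\ge\frac12\min(\Xi,\rho^{-4})$, as is seen by considering whether some $\tau_i$ exceeds $\rho^{-2}$. This proves (c). ∎

#### A.3.3 Combining the iterations

We verify the hypothesis of Lemma A.2 with $\alpha=1/3$, taking $e_t$ to be the $t$th summand of (1). Fix a block of $H$ iterations and put
$$m=HN,\qquad\rho=\delta m^{-1/3},\qquad h^2=\delta'\rho.$$
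The absolute constants $\delta\le\rho_0$, $\delta'\le1/100$ and $c_0$ will be chosen small, in that order. We have $\rho^3N\le1$. The condition $T\le c_0N^2$ gives
$$\frac1N\le\frac{c_0^{1/3}}\delta\,\rho,\tag{A.9}$$
so we may assume $1/N\le\rho$.

For the iterations in the block, draw $\vartheta_t$ independently from the density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Under hypothesis 0, the instance $P_t$ is the point $\vartheta_t$ of the null curve. Under hypothesis 1, it is the point $\vartheta_t$ of the alternative curve.

Let $e_t^0$ and $e_t^1$ be the expectations of $e_t$ under the two hypotheses. It suffices to show that one of them has block average at least $c\rho$, because some realisation of $(\vartheta_t)$ then has the same property.

**(i) The van Trees inequality.** For a smooth model with finitely many outcomes and Fisher information $I(\vartheta)$, every estimator of a smooth function $\mathbf g(\vartheta)$ satisfies
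$$\mathbb E(\widehat{\mathbf g}-\mathbf g)^2\ge\frac{(\mathbb E\mathbf g')^2}{\mathbb EI+\pi^2}$$
under this prior (Gill and Levit, 1995). We apply it conditionally on the past, which is independent of $\vartheta_t$. Since $Na^2/b\ge2a-b/N$ for $b>0$,
$$N\,\mathbb E(\widehat{\mathbf g}_t-\mathbf g_t)^2\ge\mathbb E(2\mathbf g'-I/N)-\pi^2/N.$$
Lemma A.3 and (A.2) now give, for every $q'>0$,
$$e_t^0\ge\frac{h^2}{18}\Big\{1-3\Pr\nolimits_0(\Xi_t>q')-\frac{Ch^2q'}N\Big\}-\frac{\pi^2}N,\tag{A.10}$$
$$e_t^1\ge\frac{c\rho^2}N\,\mathbb E_1\min(\Xi_t,\rho^{-4})-C\rho.\tag{A.11}$$

**(ii) Groups are small under hypothesis 1.** If the block average of $e_t^1$ exceeds $\rho$, we are done. Otherwise (A.11) gives
$$\mathbb E_1\min\Big(\sum_t\Xi_t,\ \rho^{-4}\Big)\le\frac{C_1m}\rho,$$
where $C_1$ does not depend on $\delta$, $\delta'$ or $c_0$. Set
$$q=48C_1m/\rho=48C_1\delta^3\rho^{-4}.$$
For small $\delta$ we have $q\le\rho^{-4}$. Markov's inequality then gives $\Pr_1(\sum_t\Xi_t>q)\le1/48$.

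**(iii) Groups are small under hypothesis 0.** Halt the algorithm just before any draw that would take the running value of $\sum_t\Xi_t$ above $q$. It halts exactly when the original run has $\sum_t\Xi_t>q$.

Condition on $(\vartheta_t)$, and join the two hypotheses by the path $\sigma_t=s\,\sigma(\vartheta_t)$ for $0\le s\le1$. The contributions of the iterations to the log-likelihood derivative in $s$ are martingale differences. By Lemma A.3(a), the Fisher information about $s$ in the halted run is at most $C\rho^4q$.

The derivative of the probability of any event is at most the square root of this information in absolute value. The two halting probabilities therefore differ by at most $C\rho^2\sqrt q=C\sqrt{48C_1\delta^3}$. This is at most $1/48$ for small $\delta$. Hence
$$\Pr\nolimits_0\Big(\sum_t\Xi_t>q\Big)\le\frac1{24}.$$

**(iv) The loss under hypothesis 0.** Put $q'=24q/H=1152C_1N/\rho$. When $\sum_t\Xi_t\le q$, at most $H/24$ iterations have $\Xi_t>q'$. The block average of $\Pr_0(\Xi_t>q')$ is thus at most $1/12$.

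Choose $\delta'$ so that $Ch^2q'/N=1152CC_1\delta'\le1/4$. By (A.10),
$$\frac1H\sum_te_t^0\ge\frac{\delta'\rho}{36}-\frac{\pi^2}N.$$
By (A.9), this is at least $\delta'\rho/72$ when $c_0$ is small. Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 3

Within a round, $\ell$, $r$ and $c_j$ refer to the current instance. Let $\mathbb E'$ denote expectation given the past, the current instance and the chosen $G$. Let $J$ be the indicator of a short round. Each iteration has at most one short round, so over all rounds
$$\sum J\le T,\qquad\sum G\le n/2.$$
Define the finite quantities
$$R=\mathbb E\sum G\,r(y),\qquad R_k=\mathbb E\sum G\,r(v_k).$$
The definitions in Algorithm 1 imply
$$\bar z\le y\le2\bar z,\qquad3\le G\le2y,\qquad \frac G{4M_k}\le v_k\le2M_K.\tag{A.12}$$
Moreover, $G-1\le y$ in a short round, and $G\ge y$ in every other round. We take $\varepsilon\le1/15$. The constants $C$ in steps (i)–(v) do not depend on $\varepsilon$.

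**(i) Reduction to $R$.** The group sizes of an iteration sum to $N$. Hence $N(\widehat{\mathbf g}_t-\mathbf g_t)$ is the sum of the terms $G\{\widehat{\mathbf g}_G(X)-\mathbf g_t\}$, which are martingale differences. This proves unbiasedness.

By Lemma 1, a round contributes conditional second moment $2GL(G)=2G\{L^*+r(G-1)\}$. Each of the at most five single completions contributes at most 1.

In a round that is not short, the randomisation makes $G(G-1-y)$ have mean zero. Since $r$ is affine on $[a,a+1]$, the variables $G\,r(G-1)$ and $G\,r(y)$ have the same mean. In a short round,
$$G\,r(G-1)\le G\,r(y)+\frac{Gc_3}{G-1}\le G\,r(y)+3.$$
It follows that
$$n\mathcal R\le2R+11T.\tag{A.13}$$

**(ii) Moments of the slope estimate.** Given the two prompts, put $\boldsymbol\delta=\mathbf g(X)-\mathbf g(X')$. The U-statistic $\widehat c_1$ has conditional mean $\|\boldsymbol\delta\|^2/2$. By the Hoeffding decomposition, its conditional variance is at most $C(\|\boldsymbol\delta\|^2/G+G^{-2})$. Since $\|\boldsymbol\delta\|\le2$ and $\mathbb E'\|\boldsymbol\delta\|^2=2c_1$, we obtain
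$$\mathbb E'\widehat c_1=c_1,\qquad \mathbb E'\widehat c_1^{\,2}\le C(c_1+G^{-2}).$$
Also $\sum_{j\ne l}\langle\boldsymbol\delta_j,\boldsymbol\delta_l\rangle\ge-4G$, so $G\widehat c_1\ge-3$. Conditional independence gives $\mathbb E'\widehat c_3=c_3$, and $|\widehat c_3|\le3$. Writing $\ell'$ for the right derivative,
$$\mathbb E'd(v)=G\ell'(v),\qquad d(v)\ge-3-\frac{6G}{v^2},\qquad\mathbb E'd(v)^2\le C\Big(c_1G^2+1+\frac{G^2}{v^4}\Big).\tag{A.14}$$

We have $c_1G^2\le2G\ell(y)$. Unless the round is short, we also have $1\le G/y\le G\ell(y)/\gamma$. Thus
$$c_1G^2+1\le CG\ell(y)+J.\tag{A.15}$$

**(iii) The weights.** Put $x_j=\varepsilon v_jd(y)/M_K^2$. By (A.12) and (A.14), $d(y)\ge-9$, and so $x_j\ge-1$. On this range $e^{-x}\le1-x+x^2$. In one round, $\log w_k$ therefore increases by at least $\sum_jw_jx_j-x_k-\sum_jw_jx_j^2$.

Initially $w_k\ge2^{k-K-1}$, and always $w_k\le1$. Summing over rounds gives
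$$\sum d(y)(y-v_k)\le\frac{(K-k+1)M_K^2}\varepsilon+\frac\varepsilon{M_K^2}\sum d(y)^2\sum_jw_jv_j^2.$$
By convexity, the expectation of the left side is at least $R-R_k$.

On the right, $\sum_jw_jv_j^2\le2M_Ky$ and $G^2/y^4\le1$. By (A.14), (A.15) and Lemma A.1(b),
$$\frac y{M_K}\,\mathbb E'd(y)^2\le C\frac y{M_K}\{G\ell(y)+J\}\le C\Big\{G\,r(y)+\frac G{M_K}+J\Big\}.$$
Hence, for every $k$,
$$R\le R_k+\frac{(K-k+1)M_K^2}\varepsilon+C\varepsilon\Big(R+\frac n{M_K}+T\Big).\tag{A.16}$$

**(iv) A comparator for candidate $k$.** Fix $k$, and write $M$, $z$, $v$ for $M_k$, $z_k$, $v_k$. Call the period between two restarts an *epoch*. Let $\bar\rho_t$ be the largest $\rho_s$ with $s\le t$ in the current epoch. Let $u=u_t$ be the smallest minimiser of $\bar\rho_t^2x+1/x$ over $x\in\{2,\dots,M\}$. Then $u_t$ is determined at the start of iteration $t$, and it is nonincreasing within an epoch.

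The minimum value is at most $\Phi(\bar\rho_t)+1/M$. Lemma A.1(a) therefore gives
$$r(u_t)\le18(\bar\rho_t-\rho_t)+2/M.$$
The difference $\bar\rho_t-\rho_t$ vanishes in the first iteration of an epoch. In the other iterations it is at most the drift within that epoch. Consequently,
$$\mathbb E\sum G\,r(u)\le9(2^k-1)N\Delta+\frac nM.\tag{A.17}$$

**(v) The regret of candidate $k$.** Put $x=\varepsilon d(v)/M$. By (A.12) and (A.14), $d(v)\ge-3-24M/v\ge-15M$, so $x\ge-1$. Consider the potential
$$\Psi(u,z)=u\log(M/z)+z-M.$$
It vanishes at a restart. For $z\le M$, it is at least $-M$ and is nondecreasing in $u$. As a function of $z>0$, it is convex with minimum at $z=u$, so clipping to $[2,M]$ cannot increase it. Furthermore,
$$\Psi(u,ze^{-x})-\Psi(u,z)=ux+z(e^{-x}-1)\le x(u-z)+zx^2.$$
Telescoping within each epoch gives
$$\sum d(v)(z-u)\le\Big\lceil\frac T{2^k}\Big\rceil\frac{M^2}\varepsilon+\varepsilon\sum\frac zM\,d(v)^2.\tag{A.18}$$

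For the left side, recall that $v=z+\bar z/M$. Convexity and $c_1\bar z\le\ell(y)\le r(y)+6$ give
$$\ell'(v)(z-u)\ge\ell(v)-\ell(u+\bar z/M)\ge r(v)-r(u)-\frac{r(y)+6}M.$$

For the right side, we first treat the term $G^2/v^4$ in (A.14) using Lemma A.1(c). In the first case of that lemma, this term is at most $Cc_1G^2$. In the second case, $G/M\le4v$ and $z\le v$ give
$$\frac zM\cdot\frac{G^2}{v^4}\le\frac{4G}{v^2}\le CG\,r(v).$$
Next, $\ell(y)\le r(y)+\ell(v)$ and $z\le\min(v,M)$. Lemma A.1(b) thus gives
$$\frac zM\,\ell(y)\le r(y)+2r(v)+\frac{76}M.$$
Combining these bounds with (A.14) and (A.15),
$$\frac zM\,\mathbb E'd(v)^2\le C\Big\{G\,r(y)+G\,r(v)+\frac GM+J\Big\}.$$

Take expectations in (A.18), and use (A.17) and $M\ge8$. This yields
$$R_k\le9(2^k-1)N\Delta+\frac{4n}M+\frac R8+\Big\lceil\frac T{2^k}\Big\rceil\frac{M^2}\varepsilon+C\varepsilon\Big(R+R_k+\frac nM+T\Big).\tag{A.19}$$

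**(vi) Choosing $k$.** Fix $\varepsilon$ so that $C\varepsilon\le1/8$ in (A.16) and (A.19). Solving (A.19) for $R_k$ and substituting in (A.16) leaves $R$ on the right with coefficient at most $2/7+1/8<1$. That term can be absorbed into the left side.

Since $2^K<2T$ and $K-k+1\le C\,2^{(K-k)/3}$, both $\lceil T/2^k\rceil M_k^2$ and $(K-k+1)M_K^2$ are at most $Cn(2^kN)^{-1/3}$. By (A.13), for every $k\in\{0,\dots,K\}$,
$$\mathcal R\le C\Big\{(2^kN)^{-1/3}+\frac{(2^k-1)N\Delta}n+\frac1N\Big\}.$$

Let $m^*=\min\{n,(n/\Delta)^{3/4}\}$, with $m^*=n$ if $\Delta=0$. If $m^*<N$, then $N^{-1/3}\le\psi(\Delta)$, and we take $k=0$. Otherwise take the largest $k$ with $2^kN\le m^*$. Since $m^*\Delta/n\le(m^*)^{-1/3}$, the first two terms sum to at most $C(m^*)^{-1/3}\le C\psi(\Delta)$. This completes the proof of Theorem 3. ∎
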